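# The Exact Latency–Variance Frontier of Unbiased Client Scheduling in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A round of synchronous federated learning (FL) lasts until the slowest selected client reports. Latency-aware schedulers usually fix a sampling mechanism, such as $K$ draws with replacement, and tune its probabilities. We ask how short a round can be if the aggregate only has to be unbiased and meet a worst-case variance budget. When the cohort size is unrestricted, we determine the answer exactly. The optimal rule stops at a random arrival and inflates the weight of that arrival alone. It comes from a one-line recursion, and no adaptive or nonlinear rule does better. When at most $K$ clients may upload, we show that $K$ draws with replacement, some possibly idle, match any linear rule in energy and, up to an explicit additive term, in variance. They lose a sharp factor $c_K\le 3/2$ in latency, with $c_K\to1.298\ldots$. A hybrid rule reduces this factor to $1+K^{-1/3}$. Finally, we give an online policy for sampling, CPU frequency and transmission power that meets long-term energy budgets and has a constant-factor guarantee against all unbiased linear policies.

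## I. Introduction

Edge devices in FL differ widely in computing speed and channel quality. A server that waits for all of them is held up by the slowest. A server that ignores the slow ones trains on the wrong data distribution. The usual compromise is to select slow clients rarely and to reweight their updates so that the aggregate stays unbiased.

The LROA scheme of Gao et al. [1] follows this approach. It draws $K$ clients with replacement from a distribution $q$. Client $n$ has data weight $w_n$ and completion time $\tau_n$. The scheme measures sampling error by $\sum_n w_n^2/q_n$ and charges energy with probability $1-(1-q_n)^K$. It replaces the duration of a round, which is the largest selected $\tau_n$, by the average $\sum_nq_n\tau_n$.

The maximum has a feature that the average hides. Once the server is waiting for one straggler, every faster client costs no extra time. This suggests selecting slow clients together. Such correlation can raise the variance, however, and the weights may also depend on who else was selected. We therefore ask:

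*What is the least true latency of an unbiased aggregate with a given variance, and how far from it is sampling with replacement?*

Our contributions are as follows.

- We find the exact latency–variance frontier over all unbiased rules, including nonlinear rules that inspect updates before deciding whether to wait (Theorem 1).
- We find the sharp latency price $c_K$ of sampling with replacement, relative to all linear rules with at most $K$ uploads (Theorem 2). A hybrid rule removes this price for large $K$ when energy is not binding (Theorem 3).
- We give an online policy whose per-round problem is convex. Its guarantee concerns the true latency and holds against arbitrarily correlated choices of clients, weights, frequencies and powers (Theorem 4).
- We show that inverse-probability weighting with an optimized random deadline can lose a sharp factor $4$ in variance. We also show that optimizing the average $\sum_nq_n\tau_n$ can lose a factor $\Omega(\sqrt K)$ in latency (Section VIII).

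## II. Related Works

Latency-aware sampling has mostly been optimized within a fixed family. Luo et al. [2] use draws with replacement and the linear approximation adopted in [1]. Perazzone et al. [3] combine client selection and power control by Lyapunov optimization. Vardhan et al. [4] and Lin and Ding [5] keep the exact expected maximum, but optimize over draws with replacement or, in [4], also over a fixed biased subset. These guarantees do not compare against general unbiased rules. General random aggregation weights, and the role of their covariance, are studied by Fraboni et al. [6].

Optimality over all designs is known when the cost is the expected number of samples. In that case independent sampling is optimal: see Chen et al. [7], Gabler [8], and, for all unbiased estimators, Aronow and Lopatto [9]. Like [9], we prove a lower bound by placing random signs on the data. Their signs are independent. A maximum cost calls for a Markov chain fitted to the completion times.

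The second-moment argument in our Lemma 2(b), and the limiting constant $1.298\ldots$, appear for pairwise independent events in Caragiannis et al. [10]. We assume no independence and derive the inequality from a variance budget.

Waiting until a random deadline is also a form of randomized truncation. Its classical weightings are the single-term estimator and the inverse-probability, or Russian roulette, estimator. Their truncation laws are optimized in [11], [12]. Beatson and Adams [13] consider general linear weights for series with random terms, and give conditions favoring each classical estimator under a cost-times-second-moment criterion. For bounded terms and a variance budget, our optimum differs from both. Martingale decompositions of nested observations are familiar from missing-data theory [14], and our queue analysis is Neely's drift-plus-penalty method [15].

## III. System Modeling

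### A. FL System

There are $N$ clients with weights $w_n>0$ summing to one. The objective is $F=\sum_nw_nF_n$ on $\mathbb R^d$, where $d\ge N$. In round $t$, client $n$ starts from $\theta^t$ and takes $E$ gradient steps of size $\eta$, with iterates $\theta_n^{t,i}$. If $G$ bounds the gradient norms, its normalized update
$$g_n=\frac1{EG}\sum_{i=0}^{E-1}\nabla F_n(\theta_n^{t,i})$$
lies in the unit ball. The server forms an estimate $\hat Z$ of $Z=\sum_nw_ng_n$ and sets $\theta^{t+1}=\theta^t-\eta EG\hat Z$.

### B. Scheduling Rules and Per-round Training Time

As in [1], the server knows the completion times at the start of a round. Order them as $0=\tau_0<\tau_1\le\dots\le\tau_N$.

A **rule** consists of a random seed $\omega$, an index $J\in\{0,\dots,N\}$ and an output $\hat Z$. The event $\{J=k\}$, and the output on this event, are determined by $(\omega,g_1,\dots,g_k)$. We require $\mathbb E\hat Z=Z$ for all $g_1,\dots,g_N$ in the unit ball. The round lasts $\mathcal T=\tau_J$. This covers every protocol that cannot read $g_n$ before time $\tau_n$. The latency and variance of a rule are
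$$\ell=\sup_g\mathbb E\,\mathcal T,\qquad v=\sup_g\mathbb E\|\hat Z-Z\|^2 .$$

A **linear rule** outputs $\sum_nX_ng_n$, where $X$ is a square-integrable random vector, independent of $g$, with $\mathbb EX=w$. Its cohort is $S=\{n:X_n\ne0\}$, and $\mathcal T=\max_{n\in S}\tau_n$, with $\max\emptyset=0$. It is **$K$-limited** if always $|S|\le K$, so that each upload can use a $1/K$ share of the bandwidth.

A **$K$-draw rule** has probabilities $q_n>0$ with $\sum_nq_n\le1$. Each of $K$ independent draws picks client $n$ with probability $q_n$ and adds $w_n/(Kq_n)$ to $X_n$. With the remaining probability the draw is idle. The sampler of [1] is the case without idle draws. Directly,
$$\operatorname{Cov}X=\operatorname{diag}\Big(\frac{w_n^2}{Kq_n}\Big)-\frac{ww^\top}K,\qquad v\le U(q):=\sum_n\frac{w_n^2}{Kq_n}.\tag{1}$$

### C. Resource Control and Energy Consumption

The channel vectors $h^t$ are IID, and each is independent of the past. Given $h^t$, a client's CPU frequency and transmission power determine its time and energy as in [1]. We call this pair its operating point. We assume that the channel gains are bounded away from zero. All times then lie in some interval $[\tau_{\min},\tau_{\max}]$ with $\tau_{\min}>0$, and all energies are at most some $\mathcal E_{\max}$. Client $n$ spends energy $\mathcal E_n^t$ in round $t$, which is zero if it is not selected.

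## IV. Convergence Analysis

A standard bound explains why $v$ is the quantity to trade against latency.

**Assumption 1.** Each $F_n$ is $\beta$-smooth with $\|\nabla F_n\|\le G$, and $F\ge F^*$.

**Proposition 1.** *Let $v^t$ be the variance of the rule used in round $t$. If $\beta\eta E\le1$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\theta^0)-F^*)}{\eta ET}+(\beta\eta EG)^2+\frac{\beta\eta EG^2}T\sum_{t<T}\mathbb Ev^t .$$

*Proof.* Put $\gamma=\eta E$ and condition on the past and the current channel. By smoothness and unbiasedness, the expected change of $F$ is at most
$$-\gamma\langle\nabla F,GZ\rangle+\tfrac{\beta\gamma^2}2\big(\|GZ\|^2+G^2v^t\big)\le-\tfrac\gamma2\|\nabla F\|^2+\tfrac\gamma2\|\nabla F-GZ\|^2+\tfrac{\beta\gamma^2G^2}2v^t.$$
Local iterates stay within $\gamma G$ of $\theta^t$, so $\|\nabla F-GZ\|\le\beta\gamma G$. Summing over $t$ gives the claim. ∎

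By (1), the last term has the form of the sampling term in [1] when the rule is a $K$-draw rule.

## V. Problem Formulation

The first problem concerns one round with given completion times and a variance budget $v_0\ge0$:
$$\textbf{P1:}\qquad\min\ \ell\quad\text{over all rules with }v\le v_0 .$$

The second includes bandwidth and energy. A **policy** observes the history and $h^t$. It then draws weights $X^t$ and operating points from any joint law under which $X^t$ has mean $w$ and at most $K$ nonzero entries. Let $v^t$ be the variance of this conditional law. Let $\bar\ell$ and $\bar v$ be the upper limits of the time averages of $\mathbb E\mathcal T^t$ and $\mathbb Ev^t$. For $\lambda>0$ and energy budgets $\bar{\mathcal E}_n$, consider
$$\textbf{P2:}\qquad\min\ \bar\ell+\lambda\bar v\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathcal E_n^t\le\bar{\mathcal E}_n\ \text{ for all }n.$$

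Both problems require unbiasedness in every round, as [1] does. Our lower bounds do not apply to biased or asynchronous training.

## VI. Latency-Optimal Client Scheduling

### A. The Last-Arrival Rule

Given $\rho\in(0,1]^N$, toss independent coins $\xi_k\sim\mathrm{Bernoulli}(\rho_k)$. Let $J$ be the largest $k$ with $\xi_k=1$, or $0$ if there is none. The **last-arrival rule** outputs $0$ if $J=0$, and otherwise
$$\hat Z=\sum_{n<J}w_ng_n+\frac{w_J}{\rho_J}\,g_J .$$
Its cohorts are nested, so the selection events are strongly correlated. The weights are nevertheless uncorrelated.

**Lemma 1.** *The last-arrival rule is unbiased, and its covariance matrix is diagonal, with*
$$\operatorname{Var}X_k=w_k^2\,\frac{1-\rho_k}{\rho_k}\prod_{i>k}(1-\rho_i).$$

*Proof.* Checking the cases $J>k$, $J=k$ and $J<k$ gives
$$X_k-w_k=w_k\Big(\frac{\xi_k}{\rho_k}-1\Big)\prod_{i>k}(1-\xi_i).$$
This has mean zero given $\xi_{k+1},\dots,\xi_N$, and those coins determine $X_{k+1},\dots,X_N$. Squaring and taking expectations gives the variance. ∎

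**Theorem 1 (Solution to P1).** *For $\lambda>0$, set $b_0=0$ and, for $k=1,\dots,N$,*
$$a_k=\max\Big\{w_k,\ \sqrt{b_{k-1}^2+(\tau_k-\tau_{k-1})/\lambda}\Big\},\qquad b_k=a_k-w_k.\tag{2}$$
*Every rule satisfies*
$$\ell+\lambda v\ \ge\ \tau_N-\lambda b_N^2,\tag{3}$$
*and the last-arrival rule with $\rho_k=w_k/a_k$ attains equality. For each $v_0\ge0$, some $\lambda$ gives this rule variance exactly $v_0$, and it then solves P1.*

*Proof.* The lower bound uses a martingale whose conditional variances add up to at least the elapsed time divided by $\lambda$. Any time saved by stopping early must then be paid for in variance. The details are in Appendix A. ∎

After sorting, (2) takes $O(N)$ operations. Among linear rules, the last-arrival rule also minimizes every quantile of the round duration. This follows from the next lemma, where $r(A)=\sum_{n\in A}r_n$.

**Lemma 2.** *Let $X$ be a linear rule.*

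*(a) Its variance is $v=\min\{\sum_n\delta_n:\operatorname{Cov}X\preceq\operatorname{diag}\delta\}$.*

*(b) Suppose that $\operatorname{Cov}X\preceq\operatorname{diag}\delta$, $r_n>0$ and $r_n\delta_n\le w_n^2$ for all $n$. Then every set $A$ of clients satisfies*
$$\Pr(S\cap A\ne\emptyset)\ge\frac{r(A)}{1+r(A)}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $r_n>0$ and $R(z)=\sum_{n:\tau_n>z}r_n$. The last-arrival rule with $\rho_k=r_k/(1+\sum_{n\ge k}r_n)$ has*
$$\operatorname{Cov}X=\operatorname{diag}(w_n^2/r_n),\qquad\Pr(\mathcal T>z)=\frac{R(z)}{1+R(z)}\quad(z\ge0).$$
*No linear rule with covariance $\preceq\operatorname{diag}(w_n^2/r_n)$ has a smaller tail probability at any $z$.*

*Proof.* The product $\prod_{i>k}(1-\rho_i)=\Pr(J\le k)$ telescopes to $1/(1+\sum_{n>k}r_n)$. Apply Lemmas 1 and 2(b). ∎

For example, an analysis under bounded dissimilarity needs $\mathbb E\|\hat Z-Z\|^2\le\sigma\sum_nw_n\|g_n\|^2$ for all $g$, with $\sigma>0$. This is equivalent to $\operatorname{Cov}X\preceq\sigma\operatorname{diag}w$. Let $W(z)$ be the data weight of the clients slower than $z$. Taking $r=w/\sigma$ shows that the least latency of such a linear rule is exactly
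$$\int_0^\infty\frac{W(z)}{\sigma+W(z)}\,dz .$$

### B. The Price of Sampling with Replacement

We now impose the bandwidth limit. For $K\ge2$, define
$$c_K=\max_{0<x\le K-1}\Big(1+\frac1x\Big)\Big(1-\Big(1-\frac xK\Big)^K\Big).$$

**Theorem 2.** *Let $X$ be any $K$-limited linear rule, with variance $v$, cohort $S$ and duration $\mathcal T$. There is a $K$-draw rule, with probabilities $q$, cohort $S'$ and duration $\mathcal T'$, such that*

1. $U(q)=v+\|w\|^2$;
2. $\Pr(n\in S')\le\Pr(n\in S)$ *for every $n$;*
3. $\Pr(\mathcal T'>z)\le c_K\Pr(\mathcal T>z)$ *for every $z\ge0$.*

*For each $K$, the constant $c_K$ is best possible, even for expected latency and without item 2. Moreover, $c_K\le c_2=3/2$ and $c_K\to\max_{x>0}(1+1/x)(1-e^{-x})=1.298\ldots$.*

*Proof.* See Appendix C. ∎

By item 2, no client spends more expected energy at the same operating point. An additive term in item 1 is unavoidable, since full participation has $v=0$. For equal weights and $K<N$, it is at most $vK/(N-K)$, because $U(q)\ge1/K$. At the sizes $N=120$ and $K=2$ used in [1], this is under $2\%$ of $v$.

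The factor $c_K$ does not tend to one. Applying the last-arrival rule to the slowest clients removes the gap.

**Theorem 3.** *Let $K\ge27$ and let $X$ be as in Theorem 2. There is a $K$-limited rule, built from one last-arrival step and draws with replacement, whose variance $v'$ and duration $\mathcal T'$ satisfy*
$$v'\le(1+3K^{-1/3})(v+\|w\|^2),\qquad\Pr(\mathcal T'>z)\le(1+K^{-1/3})\Pr(\mathcal T>z)\quad(z\ge0).$$

*Proof.* See Appendix D. ∎

Unlike the rule in Theorem 2, this rule may increase the energy use of slow clients.

## VII. Online Control Policy

A policy for P2 may also correlate operating points. For example, fast clients can slow down and save energy whenever a straggler is selected. We capture this by drawing a common deadline first.

### A. The Lyapunov-Based Approach

Fix $\varepsilon\in(0,1]$. Let $z_0=0$ and $z_j=\tau_{\min}(1+\varepsilon)^{j-1}$ for $j=1,\dots,m$, where $m$ is the first index with $z_m\ge\tau_{\max}$. For the current channel, let $e_{nj}$ be the least energy with which client $n$ can finish by time $z_j$.

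The decision variables are as follows:

- $\mu_j$ is the probability of deadline $z_j$;
- $\pi_{nj}$ and $y_{nj}$ are the selection mass and the mean weight that client $n$ receives through that deadline;
- $\delta\in\mathbb R^N$ bounds the covariance caused by the choice of deadline.

If client $n$ cannot meet $z_j$, we set $\pi_{nj}=0$ and omit its energy term. Write $y_j=(y_{nj})_n$. We read $0/0$ as $0$, and a zero denominator forces a zero numerator. Put
$$\Phi=\sum_j\mu_jz_j+\lambda\Big(\sum_n\delta_n+\sum_{n,j}\frac{y_{nj}^2}{\pi_{nj}}\Big),\qquad\hat{\mathcal E}_n=\sum_je_{nj}\pi_{nj}.$$
Given virtual queues $Q_n\ge0$ and a parameter $V>0$, the per-round problem is
$$\begin{aligned}\textbf{P3:}\quad\min\ \ &V\Phi+\sum_nQ_n\hat{\mathcal E}_n\\
\text{s.t.}\ \ &\sum_j\mu_j=1,\qquad0\le\pi_{nj}\le\mu_j,\qquad\sum_n\pi_{nj}\le K\mu_j,\\
&\sum_jy_j=w,\qquad\sum_j\frac{y_jy_j^\top}{\mu_j}-ww^\top\preceq\operatorname{diag}\delta .\end{aligned}$$

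### B. Efficient Solution and Execution

Taking Schur complements turns P3 into a semidefinite program of size polynomial in $N$ and $m$. It is feasible, since we may take $\mu_m=1$, $\pi_{nm}=1/N$, $y_m=w$ and all other variables zero. Its sublevel sets are compact, so a minimizer exists.

> **Algorithm 1.** Set $Q^0=0$. In each round $t$:
> 1. Observe $h^t$ and solve P3.
> 2. Draw a deadline index $j$ from $\mu$.
> 3. Make $K$ independent draws. Each picks client $n$ with probability $\pi_{nj}/(K\mu_j)$ and adds $y_{nj}/\pi_{nj}$ to $X_n$. With the remaining probability it is idle.
> 4. Run the selected clients at their cheapest operating points that meet $z_j$, and output $\sum_nX_ng_n$.
> 5. Set $Q_n^{t+1}=\max\{Q_n^t+\hat{\mathcal E}_n^t-\bar{\mathcal E}_n,\,0\}$.

**Lemma 3.** *Fix the channel.*

*(a) At any feasible point of P3, steps 2–4 give weights with mean $w$ and at most $K$ nonzero entries. They satisfy $\ell+\lambda v\le\Phi$, and client $n$ has expected energy at most $\hat{\mathcal E}_n$.*

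*(b) Consider any one-round law allowed to a policy, with latency $\ell$ and variance $v$. Some feasible point of P3 has $\Phi\le(1+\varepsilon)\ell+\lambda(2v+\|w\|^2)$ and has each $\hat{\mathcal E}_n$ at most the expected energy of client $n$ under that law.*

*Proof.* See Appendix E. ∎

### C. Performance Analysis

**Theorem 4.** *Take any feasible policy for P2, with values $\bar\ell$ and $\bar v<\infty$. Put*
$$\Gamma=(1+\varepsilon)\bar\ell+\lambda(2\bar v+\|w\|^2),\qquad C=\tfrac12\sum_n\max\{\mathcal E_{\max},\bar{\mathcal E}_n\}^2 .$$
*For every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E[\mathcal T^t+\lambda v^t]\le\Gamma+\frac CV,\qquad\frac1T\sum_{t<T}\mathbb E\,\mathcal E_n^t\le\bar{\mathcal E}_n+\sqrt{\frac{2(C+V\Gamma)}T}.$$

*Proof.* Let $\Psi(h,Q)$ be the optimal value of P3, and fix $Q$. Apply Lemma 3(b) to each round of the comparison policy, conditionally on its history and channel. Taking expectations and long-run averages gives
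$$\mathbb E_h\Psi(h,Q)\le V\Gamma+\sum_nQ_n\bar{\mathcal E}_n.\tag{4}$$

Let $L(t)=\frac12\sum_n(Q_n^t)^2$. Since $0\le\hat{\mathcal E}_n^t\le\mathcal E_{\max}$, squaring the queue update gives
$$L(t+1)-L(t)+V\Phi^t\le C+\Psi(h^t,Q^t)-\sum_nQ_n^t\bar{\mathcal E}_n .$$
The channel $h^t$ is independent of $Q^t$, so (4) applies. Summing over $t$,
$$\mathbb EL(T)+V\sum_{t<T}\mathbb E\Phi^t\le T(C+V\Gamma).$$
Both terms on the left are nonnegative. The first claim follows from Lemma 3(a). The second follows from Lemma 3(a), $\sum_{t<T}\hat{\mathcal E}_n^t\le T\bar{\mathcal E}_n+Q_n^T$ and $\mathbb EQ_n^T\le\sqrt{2\mathbb EL(T)}$. ∎

The algorithm does not use the channel distribution. The corresponding guarantee in [1] concerns the linear approximation of latency, compares only with draws with replacement, and presupposes a global solution of a non-convex problem.

We have not solved P2 exactly, and we do not know whether a polynomial-time policy can improve the factor $2$.

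## VIII. Comparison with Baselines

The comparisons in this section are analytical. We report no training experiments.

### A. Classical Deadline Weightings

For a random index $J$, the inverse-probability rule uses $X_n=w_n\mathbf 1\{J\ge n\}/\Pr(J\ge n)$. The single-term rule uses $X_n=w_n\mathbf 1\{J=n\}/\Pr(J=n)$.

Take $w=(\frac12,\frac12)$, $\tau=(1,3)$ and $\lambda=1$. Then (2) gives $\rho=(\frac12,\frac13)$, so $J$ is uniform on $\{0,1,2\}$ and $\ell=4/3$. With this law of $J$, the three rules compare as follows.

| Rule | Output if $J=1$ | Output if $J=2$ | $v$ |
|---|---|---|---|
| Single-term | $\frac32g_1$ | $\frac32g_2$ | $3/2$ |
| Inverse-probability | $\frac34g_1$ | $\frac34g_1+\frac32g_2$ | $7/8$ |
| Last-arrival | $g_1$ | $\frac12g_1+\frac32g_2$ | $2/3$ |

The single-term rule can lose an unbounded factor, since for $N\ge2$ it never reaches $v=0$. For the inverse-probability rule, the worst-case loss is exactly $4$.

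**Proposition 2.** *For every positive latency budget, some inverse-probability rule has at most $4$ times the least variance of any rule. No smaller constant holds for all instances.*

### B. The Linear Approximation of Latency

Theorem 2 shows that sampling with replacement loses little when it is well tuned. Tuning it by the linear approximation can lose much more.

**Proposition 3.** *For each $K\ge9$, there are an instance and a $\lambda>0$ with the following property. Let $q^*$ minimize $\sum_n(q_n\tau_n+\lambda w_n^2/q_n)$ over probability vectors. Another probability vector $q'$ has $U(q')\le U(q^*)$, while the latencies of the two $K$-draw rules satisfy $\ell(q^*)\ge\frac{\sqrt K}{22}\,\ell(q')$.*

Both propositions are proved in Appendix F.

## Appendix A: Proof of Theorem 1

**Lower bound.** We may assume $v<\infty$. By (2), $0\le b_{k-1}\le a_k$. Hence there is a Markov chain of signs $s_0=1,s_1,\dots,s_N\in\{\pm1\}$, independent of $\omega$, with
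$$\mathbb E[s_k\mid s_0,\dots,s_{k-1}]=\frac{b_{k-1}}{a_k}\,s_{k-1}.$$
Fix a unit vector $\mathbf e$ and run the rule on $g_n=s_n\mathbf e$. Then $J$ is a stopping time for $\mathcal F_k=\sigma(\omega,s_1,\dots,s_k)$, and $Y=\langle\hat Z,\mathbf e\rangle$ is $\mathcal F_J$-measurable. Define
$$M_k=\sum_{n\le k}w_ns_n+b_ks_k .$$
Its increments are $M_k-M_{k-1}=a_ks_k-b_{k-1}s_{k-1}$. So $M$ is a martingale, and by (2),
$$\mathbb E[(M_k-M_{k-1})^2\mid\mathcal F_{k-1}]=a_k^2-b_{k-1}^2\ge\frac{\tau_k-\tau_{k-1}}\lambda .$$
By optional stopping, $M_J=\mathbb E[M_N\mid\mathcal F_J]$. Also $\{J<k\}\in\mathcal F_{k-1}$. Therefore
$$\mathbb E(Y-M_N)^2\ge\mathbb E(M_N-M_J)^2=\mathbb E\sum_{k>J}(a_k^2-b_{k-1}^2)\ge\frac{\tau_N-\ell}\lambda .$$

On the other hand, unbiasedness says that $Y-\sum_nw_ns_n$ has mean zero given all the signs. It is therefore orthogonal to $s_N$, and
$$\mathbb E(Y-M_N)^2=\mathbb E\Big(Y-\sum_nw_ns_n\Big)^2+b_N^2\le v+b_N^2 .$$
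The last two displays give (3).

**Attainment.** A linear rule with diagonal covariance has $v=\sum_k\operatorname{Var}X_k$. Let $\varphi_k$ be the value of $\ell+\lambda v$ for the last-arrival rule on clients $1,\dots,k$ alone, with $\varphi_0=0$. Lemma 1 gives
$$\varphi_k=\rho_k\tau_k+\lambda w_k^2\frac{1-\rho_k}{\rho_k}+(1-\rho_k)\varphi_{k-1}.$$
We show by induction that $\varphi_k=\tau_k-\lambda b_k^2$. If $b_k=0$, then $\rho_k=1$ and $\varphi_k=\tau_k$. Otherwise $a_k$ equals the square root in (2), so the induction hypothesis reads $\varphi_{k-1}=\tau_k-\lambda a_k^2$. Since $1-\rho_k=b_k/a_k$,
$$\varphi_k=\tau_k+\lambda w_kb_k-\lambda a_kb_k=\tau_k-\lambda b_k^2 .$$

**The whole frontier.** The variance of this rule is continuous in $\lambda$. It is zero for large $\lambda$, when all $b_k$ vanish. It is also at least $\operatorname{Var}X_N=w_Nb_N$, and $b_N\ge\sqrt{\tau_1/\lambda}-1$ tends to infinity as $\lambda\to0$. So the variance takes every value $v_0\ge0$. At the corresponding $\lambda$, (3) shows that no rule with $v\le v_0$ has smaller latency. ∎

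## Appendix B: Proof of Lemma 2

(a) Let $\Sigma=\operatorname{Cov}X$, and let $P$ be the Gram matrix of the $g_n$. Then $\mathbb E\|\hat Z-Z\|^2=\operatorname{tr}(\Sigma P)$. Since $d\ge N$, the possible $P$ are exactly the positive semidefinite matrices with all $P_{nn}\le1$. The dual of maximizing $\operatorname{tr}(\Sigma P)$ over this set is the stated minimum, in which $\delta\ge0$ holds automatically. Both programs are strictly feasible, so their values agree and are attained [16].

(b) Let $A$ be nonempty and put $Y=\sum_{n\in A}r_nX_n/w_n$. Then $\mathbb EY=r(A)$ and
$$\operatorname{Var}Y\le\sum_{n\in A}r_n^2\delta_n/w_n^2\le r(A).$$
The variable $Y$ vanishes when $S$ misses $A$. By Cauchy–Schwarz,
$$r(A)^2\le\Pr(S\cap A\ne\emptyset)\,\big(r(A)^2+r(A)\big).\qquad∎$$

## Appendix C: Proof of Theorem 2

**Construction.** Take an optimal $\delta$ in Lemma 2(a), and set
$$u_n=\frac{w_n^2}{w_n^2+\delta_n},\qquad q_n=\frac{u_n}K.\tag{5}$$
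By Cauchy–Schwarz, $w_n^2\le\Pr(n\in S)\,\mathbb EX_n^2\le\Pr(n\in S)(w_n^2+\delta_n)$. Thus $u_n\le\Pr(n\in S)$ and $\sum_nu_n\le K$, so $q$ is admissible. Item 1 is immediate. Item 2 follows from $1-(1-q_n)^K\le u_n$.

For item 3, let $A=\{n:\tau_n>z\}$, which we may assume nonempty, and let $x=u(A)\in(0,K]$. We apply Lemma 2(b) with $r=u$, and also use $x\le\mathbb E|S\cap A|\le K\Pr(S\cap A\ne\emptyset)$. This gives
$$\Pr(\mathcal T>z)\ge\max\Big\{\frac x{1+x},\frac xK\Big\},\qquad\text{while}\qquad\Pr(\mathcal T'>z)=1-\Big(1-\frac xK\Big)^K.\tag{6}$$
For $x\le K-1$, the ratio is at most $c_K$ by definition. For $x\ge K-1$, use the bound $x/K$. By concavity, $(1-(1-x/K)^K)/(x/K)$ is nonincreasing. It is at most $c_K$ at $x=K-1$, where the two lower bounds coincide.

**Sharpness.** Let $x$ attain $c_K$, and put $p=x/(1+x)$. Take $N\ge K$ clients with $w_n=1/N$ and $\tau_n=1$. With probability $p$, select a uniformly random $K$-subset and give its members weight $1/(pK)$. Otherwise select nobody. This rule is unbiased and has latency $p$.

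Its covariance has eigenvalue $(1-p)/(pN)=1/(xN)$ on the all-ones vector. On the orthogonal complement, the eigenvalue is
$$\mathbb EX_1^2-\mathbb EX_1X_2\le\frac1{pKN}\le\frac1{xN},$$
because $1+x\le K$. Hence $v\le1/x$.

Any $q$ with $U(q)\le v+\|w\|^2$ satisfies $1/(K\sum_nq_n)\le U(q)\le1/x+1/N$, by Cauchy–Schwarz. Its latency $1-(1-\sum_nq_n)^K$ is therefore at least $1-(1-x/K)^K-o(1)=c_Kp-o(1)$ as $N\to\infty$.

**Values of $c_K$.** For $K=2$, the function being maximized is $(1+x)(1-x/4)$. It increases on $(0,1]$ to $3/2$.

Let $K\ge3$. For $x\ge2$, the function is at most $1+1/x\le3/2$. For $x\le2$, the inequality $(1-x/K)^K\ge(1-x/3)^3$ bounds it by
$$1+\frac{2x}3-\frac{8x^2}{27}+\frac{x^3}{27}\le1+\frac{2x}3-\frac{2x^2}9\le\frac32 .$$

Finally, the functions converge uniformly on $(0,4]$ to $(1+1/x)(1-e^{-x})$, which exceeds $5/4$ at $x=2$. For $x>4$, all of them are below $5/4$. This gives the limit. ∎

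## Appendix D: Proof of Theorem 3

Take $u$ from (5). Put $\kappa=K^{1/3}\ge3$, $K_1=\lceil\kappa^2\rceil$ and $K_2=K-K_1-1$. Then $K_2/K\ge1-1/\kappa-2/\kappa^3$, which gives $K/K_2\le1+3/\kappa$.

Let $A=\{k,\dots,N\}$ be the longest suffix with $u(A)\le\kappa$. The new rule has three steps.

1. On $A$, run the rule of Corollary 1 with $r=u$.
2. If it stops at $J\in A$, keep the weight of $J$. Replace the weights $w_n$ of the clients $k\le n<J$ by a $K_1$-draw rule with probabilities $u_n/\kappa$.
3. Independently, run a $K_2$-draw rule outside $A$ with probabilities $u_n/K$.

The rule is unbiased and selects at most $1+K_1+K_2=K$ clients.

By (1) and the law of total covariance, its covariance on $A$ is at most $(1+\kappa/K_1)\operatorname{diag}(w_n^2/u_n)$. Outside $A$, it is at most $(K/K_2)\operatorname{diag}(w_n^2/u_n)$. The two blocks are independent, and $\sum_nw_n^2/u_n=v+\|w\|^2$. This proves the variance bound.

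The set $A_z=\{n:\tau_n>z\}$ is also a suffix. If $A_z\subseteq A$, then $\mathcal T'>z$ exactly when $J\in A_z$. This has probability $u(A_z)/(1+u(A_z))$, which is at most $\Pr(\mathcal T>z)$ by (6). Otherwise $u(A_z)>\kappa$, and (6) gives $(1+1/\kappa)\Pr(\mathcal T>z)\ge1$. ∎

## Appendix E: Proof of Lemma 3

Write $B=\sum_jy_jy_j^\top/\mu_j-ww^\top$.

(a) Given the index $j$, the vector $X$ has mean $y_j/\mu_j$ and covariance at most $\operatorname{diag}\big(y_{nj}^2/(\mu_j\pi_{nj})\big)$. Hence $\mathbb EX=w$, and
$$\operatorname{Cov}X\preceq B+\operatorname{diag}\Big(\sum_j\frac{y_{nj}^2}{\pi_{nj}}\Big)\preceq\operatorname{diag}\Big(\delta_n+\sum_j\frac{y_{nj}^2}{\pi_{nj}}\Big).$$
Together with $\mathcal T\le z_j$ and Lemma 2(a), this gives $\ell+\lambda v\le\Phi$. The probability that $j$ is drawn and $n$ is selected is at most $\pi_{nj}$, which gives the energy bound.

(b) Let $I$ be the least index with $z_I\ge\mathcal T$, so that $z_I\le(1+\varepsilon)\mathcal T$. Set
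$$\mu_j=\Pr(I=j),\qquad\pi_{nj}=\Pr(I=j,\ n\in S),\qquad y_{nj}=\mathbb E[X_n\mathbf 1\{I=j\}],$$
and take $\delta$ from Lemma 2(a), so that $\sum_n\delta_n=v$. The linear constraints of P3 hold because $\mathbb EX=w$ and $|S|\le K$. The matrix constraint holds because $B=\operatorname{Cov}(\mathbb E[X\mid I])\preceq\operatorname{Cov}X$.

By Cauchy–Schwarz, $y_{nj}^2/\pi_{nj}\le\mathbb E[X_n^2\mathbf 1\{I=j\}]$. These terms therefore sum to at most $\sum_n\mathbb EX_n^2\le v+\|w\|^2$, which gives the bound on $\Phi$.

Finally, a client selected on the event $\{I=j\}$ finishes by time $z_j$. So it can meet that deadline, and it spends at least $e_{nj}$. ∎

## Appendix F: Proofs of Propositions 2 and 3

**Proposition 2, upper bound.** The latency of the rule in Theorem 1 is continuous in $\lambda$. It equals $\tau_N$ for large $\lambda$ and tends to zero as $\lambda\to0$. By (3), one of these rules therefore minimizes the variance under the given budget. We use its law of $J$ and write $P_n=\Pr(J\ge n)$.

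Clients with $P_n=1$ have constant weights under both rules and can be ignored. For the others, put $R_n=P_n/(1-P_n)$, $R_{N+1}=0$ and $r_n=R_n-R_{n+1}>0$. The optimal rule is then that of Corollary 1, with covariance $\operatorname{diag}(w_n^2/r_n)$. The inverse-probability rule has covariance $\Sigma_{kn}=w_kw_n/\max\{R_k,R_n\}$.

We use the inequality [17]
$$\int_0^\infty\!\!\int_0^\infty\frac{f(x)f(y)}{\max\{x,y\}}\,dx\,dy\le4\int_0^\infty f^2\qquad(f\ge0).$$
For a real vector $\zeta$, take $f=|\zeta_n|w_n/r_n$ on each interval $(R_{n+1},R_n]$, and $f=0$ elsewhere. This gives $\zeta^\top\Sigma\zeta\le4\sum_n\zeta_n^2w_n^2/r_n$, as required.

**Proposition 2, sharpness.** Fix $\gamma\in(0,1)$. Choose the weights so that $W_k:=\sum_{n\ge k}w_n=\gamma^{k-1}$ for $k\le N$, and let $\tau_k=W_k^{-2}$. Take latency budget $1$.

An inverse-probability rule has $\ell=\sum_k(\tau_k-\tau_{k-1})P_k$. Taking all $g_n$ equal to one unit vector gives $v+1\ge\sum_k(W_k^2-W_{k+1}^2)/P_k$. Since $\ell\le1$, Cauchy–Schwarz gives $v+1\ge N^2(1-\gamma^2)^2$.

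Now put $H=\sum_nw_n\sqrt{\tau_n}=(N-1)(1-\gamma)+1$, and apply Corollary 1 with $r_n=w_n/(H\sqrt{\tau_n})$. The resulting rule has latency at most $\sum_nr_n\tau_n=1$ and variance $H^2$. As $N\to\infty$, the ratio of the two variances has lower limit at least $(1+\gamma)^2$. Let $\gamma\to1$. ∎

**Proposition 3.** Put $\alpha=K^{-3/2}$ and $\alpha'=2K^{-2}\le\alpha$. Take $\tau=(1,9,K)$ and
$$q^*=\Big(\tfrac34(1-\alpha),\ \tfrac14(1-\alpha),\ \alpha\Big),\qquad q'=\Big(\tfrac12(1-\alpha'),\ \tfrac12(1-\alpha'),\ \alpha'\Big).$$
Set $w_n=q_n^*\sqrt{\tau_n/\lambda}$, with $\lambda$ chosen so that the weights sum to one. Each $q_n^*$ uniquely minimizes its own term of the objective, so $q^*$ is the unique minimizer. Moreover,
$$\lambda KU(q')=\frac{9(1-\alpha)^2}{4(1-\alpha')}+\frac12\le3(1-\alpha)\le\lambda KU(q^*).$$
The true latencies satisfy
$$\ell(q')\le9+K^2\alpha'=11,\qquad\ell(q^*)\ge K\big(1-(1-\alpha)^K\big)\ge\frac{K^2\alpha}{1+K\alpha}\ge\frac{\sqrt K}2 .$$
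Splitting each client into equal copies changes none of these quantities, so the example also holds with $N\gg K$. ∎
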